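# Fisher SAM Beyond the Square-Root Rate: Flat Points and Critical Radii

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim et al. (2022) bound the perturbed test loss of a model with $k$ parameters and $n$ samples by its Fisher SAM loss plus a term of order $\sqrt{k/n}$. We show that the sharpness already contained in the Fisher SAM loss can absorb this term. Under their assumptions, we replace it by the complexity of the flat points of the training loss, plus $O(k/n)$ and dimension-free terms. On regular non-convex landscapes we identify the optimal term from both sides. For softmax classifiers the dimension term disappears above a critical radius. Up to logarithms, this radius is $(k/n)^{1/4}$ for networks with an output bias and $(k/n)^{1/2}$ for affine logits, and both exponents are optimal. Finally, we give a logistic regression on which Fisher SAM certifies the optimal loss to within $O((k+\log n)/n)$, while SAM and Adaptive SAM are off by $\Omega(\sqrt{k/n})$ at every radius.

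## 1. Introduction

Sharpness-aware minimisation (SAM) trains on the largest loss in a ball around the current parameters (Foret et al., 2021). Adaptive SAM (ASAM) rescales the axes of that ball (Kwon et al., 2021). Fisher SAM (FSAM) uses the ellipsoid of the Fisher information (Kim et al., 2022). Each method comes with a PAC-Bayes theorem that bounds a test loss by the training objective plus a square-root complexity term.

The theorem for FSAM leaves two questions open. Its term $\sqrt{k/n}$ is what uniform convergence would typically charge with no sharpness penalty at all, so it is unclear what the penalty buys. The term also has the same order as SAM's, so it gives no quantitative reason to prefer the Fisher geometry.

We answer both questions. The existing proof bounds an average over the ellipsoid by a maximum and discards the difference. We keep that difference and set it against the sampling error. Our contributions are:

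1. A bound with the same hypotheses and left-hand side as that of Kim et al., which implies theirs and charges the square-root rate only to flat points (Theorem 3.1).
2. A two-sided version for regular landscapes, with error $O(k\log n/n)$ plus a dimension-free term (Theorem 3.3).
3. Bounds with no dimension term for softmax classifiers (Theorem 3.4), and lower bounds on the radius they need (Theorem 5.1).
4. A separation in rate between the full Fisher ellipsoid and the SAM, ASAM and diagonal-Fisher neighbourhoods (Theorem 5.2).

## 2. Background

Let $S=(z_1,\dots,z_n)$ be i.i.d. from $D$, with $n\ge4$, and let $\delta\in(0,1)$. Unless stated otherwise, the loss $\ell_w(z)$, $w\in\mathbb R^k$, is measurable with values in $[0,1]$. Its population and sample means are $l_D(w)$ and $l_S(w)$. The norms of $L^2(D)$ and of the empirical $L^2$ space are $\|\cdot\|_D$ and $\|\cdot\|_S$.

Let $F(\theta)$ be the Fisher information of $p(y|x,\theta)$, averaged over the input distribution. For $\theta\in\Theta\subseteq\mathbb R^k$ and a radius $\gamma>0$, put

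$$\|v\|_\theta^2=v^\top F(\theta)v,\qquad \mathcal E_\theta=\{\theta+v:\|v\|_\theta\le\gamma\},\qquad l_S^\gamma(\theta)=\sup_{w\in\mathcal E_\theta}l_S(w).$$

The last quantity is the FSAM loss. The smallest term that can be added to it to bound the test loss throughout $\Theta$ is

$$\mathrm{Gap}_\rho=\sup_{\theta\in\Theta}\Big\{\mathbb E_{\epsilon\sim\mathcal N(0,\rho^2F(\theta)^{-1})}\,l_D(\theta+\epsilon)-l_S^\gamma(\theta)\Big\}.$$

The case $\rho=0$ concerns the unperturbed test loss. Set $\rho_\gamma=\gamma/(\sqrt k+\sqrt{\log n})$. For bounded $\Theta$ and a non-singular, slowly varying $F$, Kim et al. (2022, Theorems 3.2 and A.4) prove that with probability at least $1-\delta$,

$$\mathrm{Gap}_{\rho_\gamma}\le\sqrt{\frac{O(k+\log(n/\delta))}{n-1}}.\tag{1}$$

We use only one consequence of their conditions. Let $Q_\theta$ be $\mathcal N(\theta,\rho_\gamma^2F(\theta)^{-1})$ conditioned on $\mathcal E_\theta$.

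**Assumption 2.1.** $F$ is non-singular on $\Theta$, and there are a distribution $P$ and a number $K$, both independent of $S$, with $\mathrm{KL}(Q_\theta\|P)\le K$ for all $\theta\in\Theta$.

Their conditions give $K=O(k+\log n)$, with the same hidden dependence on $\gamma$ and the geometry as in (1). For small radii it is better to use the condition

$$\|\theta\|\le R\ \text{ and }\ 0\prec\lambda I\preceq F(\theta)\preceq\Lambda I\ \text{ on }\Theta,\qquad k\le n,\qquad n^{-1/2}\le\gamma\le1.\tag{R}$$

It gives $K=k\log\big(8n(R\sqrt\Lambda+\sqrt{\Lambda/\lambda})\big)$, which does not depend on $\gamma$. We write this as $O(k\log n)$, treating $R\sqrt\Lambda$ and $\Lambda/\lambda$ as at most polynomial in $n$. Lemma A.1 proves both claims. Throughout,

$$\eta=\sqrt{\frac{2K+\log(4n/\delta)}{n}},\qquad \xi=\sqrt{\frac{\log(2/\delta)}{2n}}+\frac1{\sqrt n}.$$

Thus (1) reads $\mathrm{Gap}_{\rho_\gamma}\le O(\eta)$, and $\xi$ is dimension-free.

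## 3. Our Result: Sharpness Absorbs Complexity

For a distribution $Q$ on parameters, $l_S(Q)$ and $l_D(Q)$ denote averages under $Q$. Let $\mathcal Q=\{Q:\mathrm{KL}(Q\|P)\le K\}$, and let $\mathcal Q_\theta$ consist of its members supported on $\mathcal E_\theta$. The *disagreement* of two distinct distributions is

$$d_S(Q,Q')=\big(\mathbb E_{(w,w')\sim Q\otimes Q'}\|\ell_w-\ell_{w'}\|_S^2\big)^{1/2}\le1,$$

and we set $d_S(Q,Q)=0$. The *net sharpness* at $\theta$ is the increase in training loss available inside the ellipsoid, less an allowance for noise:

$$s(\theta)=\sup_{Q\in\mathcal Q_\theta}\big\{l_S(Q)-l_S(Q_\theta)-9\eta\,d_S(Q,Q_\theta)\big\}\ge0.$$

For a non-empty set $C\subseteq\Theta$, define

$$\mathcal G(C)=\mathbb E_{S'}\sup_{\vartheta\in C}\big[l_D(Q_\vartheta)-l_{S'}(Q_\vartheta)\big],\qquad \omega(C)=\sup_{\theta\in\Theta}\Big[\inf_{\vartheta\in C}d_S(Q_\theta,Q_\vartheta)-\frac{s(\theta)}{5\eta}\Big]_+ .$$

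Here $S'$ is a fresh sample of size $n$, and $C$ is held fixed in the expectation. So $\mathcal G(C)$ is what $C$ would cost had it been chosen in advance. In particular $\mathcal G(C)\le\sqrt{\log|C|/(2n)}$ for finite $C$. The number $\omega(C)\in[0,1]$ is small when every point is either sharp or close to $C$.

**Theorem 3.1 (Flat-point bound for Fisher SAM).** *Under Assumption 2.1, with probability at least $1-\delta$, every non-empty $C\subseteq\Theta$, including sets chosen after seeing $S$, satisfies*

$$\mathrm{Gap}_{\rho_\gamma}\le\mathcal G(C)+5\,\omega(C)\,\eta+21\eta^2+\xi.\tag{2}$$

**Remark 3.2.** A singleton has $\mathcal G=0$ and $\omega\le1$. Since the gap never exceeds $1$, this recovers (1). Now take the set of flat points $C_{\rm flat}=\{\theta:s(\theta)<5\eta\}$, or any singleton if this set is empty. Then $\omega=0$, so under the hypotheses of Kim et al.,

$$\mathrm{Gap}_{\rho_\gamma}\le\mathcal G(C_{\rm flat})+\frac{O(k+\log(n/\delta))}{n}+\xi .$$

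*Proof (sketch).* The sampling errors at two points differ by about $\eta$ times their disagreement. A point whose sharpness exceeds this amount can be charged the error of a point of $C$. To allow $C$ to depend on $S$, we apply concentration to one deterministic set, which nearly minimises a population version of (2). Any data-dependent $C$ then witnesses that this minimum is small. Appendix A has the full proof. ∎

On regular landscapes, the stationary points determine the gap. Let $C_S=\{\theta\in\Theta:\nabla l_S(\theta)=0\}$ and $g(\theta)=\|F(\theta)^{-1/2}\nabla l_S(\theta)\|$. Call the sample *$(L,\beta,\mu)$-regular* if $C_S\ne\emptyset$ and, for all $\theta\in\Theta$ and $\|v\|_\theta\le\gamma$:

- (a) $\|\ell_{\theta+v}-\ell_\theta\|_S\le L\gamma$;
- (b) $|l_S(\theta+v)-l_S(\theta)-\nabla l_S(\theta)^\top v|\le\beta\gamma^2/2$;
- (c) $g(\theta)\ge\mu\inf_{\vartheta\in C_S}\|\ell_\theta-\ell_\vartheta\|_S$.

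Condition (c) is an error bound in function space. It permits saddles, spurious minima and continua of stationary points.

**Theorem 3.3 (The optimal term).** *Assume (R), with $P$ and $K$ from Lemma A.1(ii). With probability at least $1-2\delta$, if the sample is $(L,\beta,\mu)$-regular and $\mu\gamma\ge10\eta$, then*

$$\big|\mathrm{Gap}_{\rho_\gamma}-\mathcal G(C_S)\big|\le5\beta\gamma^2+36L\gamma\eta+29\eta^2+\xi .$$

For constant $L,\beta,\mu$, radius $\gamma\asymp\eta$ and $N$ stationary points, (1) therefore improves to

$$\mathrm{Gap}_{\rho_\gamma}\le O\bigg(\frac{k\log n}{n}+\sqrt{\frac{\log(2N/\delta)}{n}}\bigg).$$

For softmax classifiers, no landscape condition is needed. Say that a model has an *output bias* if there is a direction $\mathbf b\in\mathbb R^k$ such that adding $t\mathbf b$ to any parameter adds $t$ to the first logit and leaves the other logits unchanged.

**Theorem 3.4 (Critical radii).** *Consider a softmax model with an output bias, and let $\gamma\le1$.*

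*(i) Arbitrary networks. Suppose $p(y|x,w)\ge e^{-B}$ for all $x,y$ and all $w\in\bigcup_\theta\mathcal E_\theta$. Let the loss be $\min\{-\log p,B\}$, and let Assumption 2.1 hold at radius $\gamma/2$. With probability at least $1-\delta$,*

$$\mathrm{Gap}_{\rho_\gamma/2}\le2B\eta-e^{-B}\gamma^2/11 .$$

*In particular, the FSAM loss alone bounds the perturbed test loss once $\gamma^2\ge22Be^B\eta$.*

*(ii) Affine logits. Let the logits be $f_0(x)+\Phi(x)\theta$ with $\mathbb E\|\Phi(x)\|^2<\infty$, and let the loss be $-\log p$. Suppose $\Theta=\{\theta:p(y|x,\theta)\ge e^{-B}\ \forall x,y\}$ contains a minimiser $\theta^*$ of $l_D$ over $\mathbb R^k$. If*

$$\gamma\ge175\,e^B\sqrt{\frac{k+\log(n/\delta)}{n}},$$

*then with probability at least $1-\delta$, for all $0\le\rho\le e^{-B}\gamma/(4\sqrt k)$,*

$$\mathrm{Gap}_\rho\le l_D(\theta^*)-l_S(\theta^*).\tag{3}$$

**Remark 3.5.** The right side of (3) is the sampling error of one fixed predictor. It has mean zero and is at most $B\sqrt{\log(1/\delta)/(2n)}$ with probability $1-\delta$. Part (ii) allows misspecification, unbounded $\Theta$ and singular $F$, with $F^{-1}$ read as the pseudo-inverse. No eigenvalue of $F$ enters. Both parts cover a perturbation scale that is a constant multiple of $\rho_\gamma$, whereas Theorems 3.1 and 3.3 use $\rho_\gamma$ itself.

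The proofs are in Appendices B and C.

### 3.1 Illustration: A Toy Non-Convex Model

Let $x$ be uniform on $\{1,\dots,k\}$ and $y\in\{\pm1\}$. Take

$$p(y|x,\theta)=\tfrac12(1+y\cos\theta_x),\qquad \ell=1-p,\qquad \Theta=[-2\pi/3,2\pi/3]^k.$$

Then $F\equiv I/k$, extended by continuity where $\sin\theta_x=0$. The conditions of Kim et al. hold with a single covering ellipsoid. Let $n_j$ count the samples with $x=j$, and let $T_j$ be the sum of their labels. The training loss is $l_S(\theta)=\frac12-\frac1{2n}\sum_jT_j\cos\theta_j$.

Suppose $y=1$ with probability $3/4$, independently of $x$, and $n$ is at least a large multiple of $k\log(n/\delta)$. By Bernstein's inequality, with probability $1-\delta$ we have $n/(4k)\le T_j\le n_j\le2n/k$ for all $j$. Then $C_S=\{0\}$, and (a) and (b) hold with $L=\beta=1$. Since $1-\cos t\le\sqrt3\,|\sin t|$ on our interval,

$$g(\theta)^2\ge\frac1{64k}\sum_j\sin^2\theta_j,\qquad \|\ell_\theta-\ell_0\|_S^2\le\frac3{2k}\sum_j\sin^2\theta_j .$$

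So (c) holds with $\mu=1/10$, and at $\gamma=100\eta$ the gap is at most $O(\eta^2)+\xi$.

With fair labels, the same model has a constant population loss, and its gap is $\Omega(\sqrt{k/n})$ (Appendix D). An improvement of (1) for general bounded losses must therefore depend on the landscape, as (2) does.

## 4. Related Work

The bounds of Foret et al. (2021), Kwon et al. (2021) and Kim et al. (2022) share the average-to-maximum step that we refine. More recent Fisher-geometric bounds are also of square-root type. Ahmed et al. (2026) state one for interpolating minima. Ky (2026) controls uniform deviations by a Fisher width, which gives order $r\sqrt{k/n}$ on a Fisher ball of radius $r$. Yang et al. (2019) and Haddouche et al. (2024) obtain fast PAC-Bayes rates with additional flatness or gradient terms, rather than with the worst-case loss.

The closest work in spirit concerns stationary points of empirical risks. Mei et al. (2018) match them to population stationary points, and Foster et al. (2018) derive risk bounds from uniform convergence of gradients. Yi et al. (2022) bound the expected generalisation error of approximate local minima by a quantity linear in the number of population minima. The idea that a simple landscape can remove the square-root dependence on dimension comes from this literature. Those risk bounds assume smoothness and conditions on the population landscape. Theorem 3.1 needs neither and holds at every parameter.

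Our tools are standard: PAC-Bayes comparisons of two posteriors (Catoni, 2007), localisation and peeling (Bartlett et al., 2005), and the absorption of fluctuations by an offset (Liang et al., 2015). Here the offset is the sharpness. Dupuis et al. (2024) treat general data-dependent sets at an information cost, whereas we pay $\omega(C)$. Robust objectives serve as confidence bounds in Duchi et al. (2021), where the data distribution is perturbed rather than the parameters.

## 5. Lower Bounds and Comparison with SAM and ASAM

In this section $k$ is even, $n\ge Ak\log k$ and $\alpha=\sqrt{k/n}$. The absolute constant $A$ is sufficiently large, and $c>0$ is sufficiently small. Proofs are in Appendix D.

**Theorem 5.1 (The radii are necessary).** *For each row below there is a problem of the stated kind on which, with probability at least $0.9$, $\mathrm{Gap}_\rho\ge c\alpha$ for all listed $\gamma$ and all $0\le\rho\le\rho_\gamma$.*

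| | Problem | Radii |
|---|---|---|
| (i) | Bounded loss, under the conditions of Kim et al. | $\gamma\le c$ |
| (ii) | As in Theorem 3.4(i), with $k+1$ parameters and $B=4$ | $\gamma\le c(k/n)^{1/4}$ |
| (iii) | As in Theorem 3.4(ii), with $B=\log(1+e)$ and $l_D(\theta^*)=l_S(\theta^*)$ | $\gamma\le c(k/n)^{1/2}$ |

A very large neighbourhood of any shape can remove the complexity term by inflating the training loss. A fair comparison must count this inflation. Let $l_S^{\mathcal N}$ be the worst-case training loss over neighbourhoods $\mathcal N(\theta)$. The best value certified by any valid bound $l_D\le l_S^{\mathcal N}+\Gamma$ on $\Theta$, with a constant $\Gamma\ge0$, is

$$\mathrm{Cert}(\mathcal N)=\inf_\Theta l_S^{\mathcal N}+\Big[\sup_\Theta\,(l_D-l_S^{\mathcal N})\Big]_+ .$$

Call $\mathcal N$ *axis-aligned* if $\mathcal N(\theta)=\{\theta+v:\sum_iv_i^2/r_i(\theta)^2\le1\}$, where $0<r_i(\theta)\le2r_i(\theta')$ for all $i$ and all $\theta,\theta'\in\Theta$.

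**Theorem 5.2 (Separation).** *There is a well-specified logistic regression with $k$ parameters and a fixed logit offset on which, with probability at least $0.8$, both statements hold.*

1. *Fisher ellipsoids of a suitable deterministic radius have $\mathrm{Cert}\le\min l_D+O((k+\log n)/n)$.*
2. *Every axis-aligned family has $\mathrm{Cert}\ge\min l_D+c\sqrt{k/n}$. This includes SAM, ASAM and the ellipsoids of $\mathrm{diag}\,F(\theta)$, at every radius.*

## 6. Conclusion

The square-root term in the Fisher SAM bound is needed only for flat points. For softmax classifiers it disappears above a critical radius, and the full Fisher ellipsoid can give a quadratically tighter certificate than SAM or ASAM.

Like (1), our results concern the exact inner maximum and the population Fisher matrix, and they are informative only for $n\gtrsim k$. We give no efficient method for evaluating $\omega(C)$. The factors $e^B$ have not been optimised, and logarithmic gaps remain between the upper and lower critical radii.

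## References

- Ahmed, Sarmah, Dutta (2026). Fisher-geometric sharpness and the implicit bias of SGD toward flat minima. arXiv:2606.20469.
- Bartlett, Bousquet, Mendelson (2005). Local Rademacher complexities. *Ann. Statist.*
- Bousquet (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*
- Catoni (2007). *PAC-Bayesian Supervised Classification.* IMS.
- Duchi, Glynn, Namkoong (2021). Statistics of robust optimization: a generalized empirical likelihood approach. *Math. Oper. Res.*
- Dupuis, Viallard, Deligiannidis, Şimşekli (2024). Uniform generalization bounds on data-dependent hypothesis sets via PAC-Bayesian theory on random sets. arXiv:2404.17442.
- Foret, Kleiner, Mobahi, Neyshabur (2021). Sharpness-aware minimization for efficiently improving generalization. *ICLR.*
- Foster, Sekhari, Sridharan (2018). Uniform convergence of gradients for non-convex learning and optimization. *NeurIPS.*
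- Haddouche, Viallard, Şimşekli, Guedj (2024). A PAC-Bayesian link between generalisation and flat minima. arXiv:2402.08508.
- Kim, Li, Hu, Hospedales (2022). Fisher SAM: information geometry and sharpness aware minimisation. *ICML.*
- Kwon, Kim, Park, Choi (2021). ASAM: adaptive sharpness-aware minimization for scale-invariant learning of deep neural networks. *ICML.*
- Ky (2026). Fisher width: a geometric measure of complexity on statistical manifolds. arXiv:2606.18306.
- Liang, Rakhlin, Sridharan (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT.*
- Maurer (2016). A vector-contraction inequality for Rademacher complexities. *ALT.*
- Mei, Bai, Montanari (2018). The landscape of empirical risk for nonconvex losses. *Ann. Statist.*
- Yang, Sun, Roy (2019). Fast-rate PAC-Bayes generalization bounds via shifted Rademacher processes. *NeurIPS.*
- Yi, Wang, Ma (2022). Characterization of excess risk for locally strongly convex population risk. *NeurIPS.*

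## Appendix A. Theorem 3.1 and Proof

Write $Z=l_D-l_S$, and define $d_D$ like $d_S$ with $\|\cdot\|_D$. Both satisfy the triangle inequality, by Minkowski's inequality on a product space. The set $\mathcal Q\subset L^1(P)$ is separable in total variation, so suprema of $Z$ over its subsets are measurable.

Let $N_\theta=\mathcal N(\theta,\rho_\gamma^2F(\theta)^{-1})$. A standard Gaussian vector has norm above $\sqrt k+t$ with probability at most $e^{-t^2/2}$. Hence $N_\theta(\mathcal E_\theta)\ge1-n^{-1/2}\ge\frac12$, and

$$|l_D(N_\theta)-l_D(Q_\theta)|\le n^{-1/2}.\tag{4}$$

**Lemma A.1.** *(i) The conditions of Kim et al. imply Assumption 2.1 with $K=O(k+\log n)$.*

*(ii) Condition (R) implies it with $K=k\log(8nR'\sqrt\Lambda)$, where $R'=R+\lambda^{-1/2}$. Moreover, for $\|v\|_\theta\le\gamma$, the law $Q_{\theta,v}$ of $(w+\theta+v)/2$ with $w\sim Q_\theta$ belongs to $\mathcal Q_\theta$.*

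*Proof.* (i) Their Appendix A constructs priors $P_1,\dots,P_J$, with $\log J=O(k)$, such that

$$\min_j\mathrm{KL}(N_\theta\|P_j)\le r^2/(2\rho_\gamma^2)+k\epsilon_{min},$$

where $r$ and $\epsilon_{min}$ are their regularity constants. Taking $P$ to be the uniform mixture adds at most $\log J$. Splitting the KL integral over $\mathcal E_\theta$ and its complement gives $\mathrm{KL}(N_\theta\|P)\ge\frac12\mathrm{KL}(Q_\theta\|P)-\log2$.

(ii) Let $P$ be uniform on $[-R',R']^k$, which contains every $\mathcal E_\theta$. Both $Q_\theta$ and $Q_{\theta,v}$ are supported on $\mathcal E_\theta$ and have density at most $2(\sqrt\Lambda/\rho_\gamma)^k$. Since $1/\rho_\gamma\le2n$, their densities relative to $P$ are at most $(8nR'\sqrt\Lambda)^k$. ∎

We use the basic PAC-Bayes inequality, which follows from Markov's inequality and the Donsker–Varadhan formula. Let $\Pi$ be a fixed prior, and suppose $\mathbb E_Se^{\varphi(u,S)}\le1$ for every $u$. Then with probability at least $1-\delta'$, every distribution $\Pi'$ satisfies

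$$\mathbb E_{u\sim\Pi'}\varphi(u,S)\le\mathrm{KL}(\Pi'\|\Pi)+\log(1/\delta').\tag{5}$$

**Lemma A.2.** *With probability at least $1-\delta/2$, for all $Q,Q'\in\mathcal Q$,*

$$|Z(Q)-Z(Q')|\le3\eta\,d_D(Q,Q')+\eta^2,\qquad d_D(Q,Q')\le\tfrac32d_S(Q,Q')+2\eta .$$

*Proof.* We may assume $Q\ne Q'$. Let $h(w,w',z)\in[-1,1]$ and $t\in(0,1]$, and let the subscripts $D,S$ denote means over $z$. Since $e^x\le1+x+x^2$ on $[-1,1]$, the function $\varphi=n[t(h_D-h_S)-t^2(h^2)_D]$ is admissible in (5). Take $\Pi=P\otimes P$ and $\delta'=\delta/(4n)$. Then

$$\mathbb E_{Q\otimes Q'}(h_D-h_S)\le t\,\mathbb E_{Q\otimes Q'}(h^2)_D+\eta^2/t .$$

Apply this to $h=\ell_w-\ell_{w'}$ with $t=1,\frac12,\dots,2^{1-n}$, and to $h=(\ell_w-\ell_{w'})^2$ with $t=\frac12$. The total failure probability is at most $(n+1)\delta'\le\delta/2$.

Put $d=d_D(Q,Q')\le1$. The first choice of $h$ gives $Z(Q)-Z(Q')\le td^2+\eta^2/t$. If $d\le\eta$, take $t=1$. Otherwise take $t\in(\eta/(2d),\eta/d]$, which is available because $\eta\ge n^{-1/2}\ge2^{1-n}$. Exchanging $Q$ and $Q'$ completes the first claim.

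The second choice has $h^2\le h$, so $d^2-d_S^2\le d^2/2+2\eta^2$. Thus $d^2\le2d_S^2+4\eta^2$, which gives the second claim. ∎

*Proof of Theorem 3.1.* For $\theta,\vartheta\in\Theta$ and $Q\in\mathcal Q_\theta$, define the sample-independent quantities

$$H(\theta,Q,\vartheta)=3\eta\,d_D(Q,Q_\vartheta)-l_D(Q)+l_D(Q_\theta),\qquad \Psi(C)=\sup_{\theta\in\Theta}\ \inf_{Q\in\mathcal Q_\theta,\,\vartheta\in C}H(\theta,Q,\vartheta).$$

Fix a deterministic set $C_0$ that minimises $\mathcal G+\Psi$ to within $\eta^2$. By McDiarmid's inequality, with probability at least $1-\delta/2$,

$$\sup_{\vartheta\in C_0}Z(Q_\vartheta)\le\mathcal G(C_0)+\sqrt{\log(2/\delta)/(2n)} .$$

Work on the intersection of this event with that of Lemma A.2. For $Q\in\mathcal Q_\theta$ we have $l_S^\gamma(\theta)\ge l_S(Q)$. So for every $\vartheta\in C_0$,

$$l_D(Q_\theta)-l_S^\gamma(\theta)\le Z(Q)-l_D(Q)+l_D(Q_\theta)\le Z(Q_\vartheta)+\eta^2+H(\theta,Q,\vartheta).$$

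Optimise over $Q$ and $\vartheta$, take the supremum over $\theta$, and use (4). This gives

$$\mathrm{Gap}_{\rho_\gamma}\le\mathcal G(C_0)+\Psi(C_0)+\eta^2+\xi\le\mathcal G(C)+\Psi(C)+2\eta^2+\xi.\tag{6}$$

The second inequality is deterministic and holds for every $C$, so $C$ may depend on $S$.

It remains to bound $\Psi(C)$. The triangle inequality and Lemma A.2 give

$$\begin{aligned}H(\theta,Q,\vartheta)&\le3\eta\,d_D(Q_\theta,Q_\vartheta)+6\eta\,d_D(Q,Q_\theta)+\eta^2-[l_S(Q)-l_S(Q_\theta)]\\&\le5\eta\,d_S(Q_\theta,Q_\vartheta)+19\eta^2-[l_S(Q)-l_S(Q_\theta)-9\eta\,d_S(Q,Q_\theta)].\end{aligned}$$

Hence $\Psi(C)\le5\eta\,\omega(C)+19\eta^2$. Substituting in (6) proves (2). ∎

## Appendix B. Proof of Theorem 3.3

Work on the event used in the proof of Theorem 3.1. By (a), $d_S(Q,Q_\theta)\le2L\gamma$ for all $Q\in\mathcal Q_\theta$.

Let $v=\gamma F(\theta)^{-1}\nabla l_S(\theta)/g(\theta)$ be the FSAM ascent step, with $v=0$ if $g(\theta)=0$. The means of $Q_\theta$ and $Q_{\theta,v}$ are $\theta$ and $\theta+v/2$. Therefore (b) gives

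$$l_S(Q_{\theta,v})-l_S(Q_\theta)\ge\tfrac12\gamma g(\theta)-\beta\gamma^2,\qquad l_S^\gamma(\theta)-l_S(Q_\theta)\le\gamma g(\theta)+\beta\gamma^2.\tag{7}$$

**Upper bound.** By (7), $s(\theta)\ge\frac12\gamma g(\theta)-\beta\gamma^2-18L\gamma\eta$. By (a), (c) and $\mu\gamma\ge10\eta$,

$$5\eta\inf_{\vartheta\in C_S}d_S(Q_\theta,Q_\vartheta)\le5\eta\big(g(\theta)/\mu+2L\gamma\big)\le\tfrac12\gamma g(\theta)+10L\gamma\eta .$$

Thus $5\eta\,\omega(C_S)\le\beta\gamma^2+28L\gamma\eta$, and (2) applies.

**Lower bound.** Put $\sigma_S(\theta)=\sup_{Q\in\mathcal Q_\theta}l_S(Q)-l_S(Q_\theta)$, and define $\sigma_D$ in the same way. Lemma A.2 gives

$$|\sigma_S-\sigma_D|\le\kappa:=9L\gamma\eta+7\eta^2 .$$

By (7), $\sigma_S\le\beta\gamma^2$ on $C_S$. Also by (7), for every $\theta$,

$$l_S^\gamma(\theta)-l_S(Q_\theta)\le2\sigma_S(\theta)+3\beta\gamma^2\le2\sigma_D(\theta)+2\kappa+3\beta\gamma^2 .$$

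Fix a deterministic set $C_1$ that maximises $\mathcal G(C)-2\sup_C\sigma_D$ to within $\eta^2$. Outside a further event of probability $\delta/2$, McDiarmid's inequality gives $\sup_{\vartheta\in C_1}Z(Q_\vartheta)\ge\mathcal G(C_1)-\sqrt{\log(2/\delta)/(2n)}$. Restrict the supremum in the gap to $C_1$ and use (4):

$$\begin{aligned}\mathrm{Gap}_{\rho_\gamma}+\xi&\ge\mathcal G(C_1)-2\sup_{C_1}\sigma_D-2\kappa-3\beta\gamma^2\\&\ge\mathcal G(C_S)-2\sup_{C_S}\sigma_D-\eta^2-2\kappa-3\beta\gamma^2\\&\ge\mathcal G(C_S)-5\beta\gamma^2-4\kappa-\eta^2 .\end{aligned}$$

Since $4\kappa+\eta^2=36L\gamma\eta+29\eta^2$, the proof is complete. ∎

## Appendix C. Proof of Theorem 3.4

Put $\nu=e^{-B}$, and let $p_1$ be the predicted probability of the first class. At every $\theta$ we have $\|\mathbf b\|_\theta^2=\mathbb E_x[p_1(1-p_1)]\le\frac14$.

Suppose all class probabilities at $w$ are at least $\nu$. Along $w+t\mathbf b$, the cross-entropy of each example has second derivative $p_1(1-p_1)$. This is at least $\nu/2$ at $t=0$, and its logarithm is $1$-Lipschitz in $t$. It is therefore at least $\nu/(2e)$ for $|t|\le1$. Since $4e<11$,

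$$\max_\pm l_S(w\pm\gamma\mathbf b)\ge l_S(w)+\nu\gamma^2/11.\tag{8}$$

### Part (i)

Let $Q'_\theta$ be the conditioned Gaussian for radius $\gamma/2$. For $w$ in its support, both points $w\pm\gamma\mathbf b$ lie in $\mathcal E_\theta$, where clipping is inactive. So (8) gives $l_S^\gamma(\theta)\ge l_S(Q'_\theta)+\nu\gamma^2/11$.

By Hoeffding's lemma, (5) applies to $\varphi=n(tZ/B-t^2/8)$. Taking $t=2\eta$ shows that, with probability at least $1-\delta$, $Z(Q'_\theta)\le B\eta$ for all $\theta$. Removing the conditioning costs at most $B/\sqrt n\le B\eta$. Combining these bounds proves (i). ∎

### Part (ii)

Put $\zeta^2=(k+\log(n/\delta))/n$, so that $\gamma\ge175\zeta/\nu$.

**Step 1: geometry.** Centre each column of $\Phi(x)$ across classes, which leaves $p$ unchanged. Let $\Sigma=\mathbb E[\Phi^\top\Phi]$ and $|v|^2=v^\top\Sigma v$. We have $\nabla^2l_D=F$, and

$$v^\top F(w)v=\mathbb E_x\min_{m\in\mathbb R}\sum_yp(y|x,w)\big((\Phi(x)v)_y-m\big)^2 .$$

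Hence $F\preceq\Sigma$ everywhere, and $F\succeq\nu\Sigma$ on the convex set $\Theta$. For $\theta\in\Theta$ and $r=|\theta-\theta^*|$, it follows that

$$B\ge l_D(\theta)-l_D(\theta^*)\ge\nu r^2/2.\tag{9}$$

Since $B\le1/\nu$, we get $r\le\sqrt2/\nu$. The two matrix inequalities also give

$$\mathbb E_\epsilon l_D(\theta+\epsilon)\le l_D(\theta)+\frac{k\rho^2}{2\nu}\le l_D(\theta)+\frac{\nu\gamma^2}{32}.\tag{10}$$

**Step 2: sampling error.** Let $V_a=\sup\{Z(\theta)-Z(\theta^*):\theta\in\Theta,\ |\theta-\theta^*|\le a\}$. Maurer (2016) shows that, for $L_0$-Lipschitz functions $h_i$ on Euclidean space and independent fair signs,

$$\mathbb E\sup_f\sum_i\varepsilon_ih_i(f(x_i))\le\sqrt2L_0\,\mathbb E\sup_f\sum_{i,y}\varepsilon_{iy}f_y(x_i).$$

Cross-entropy is $\sqrt2$-Lipschitz in the logits. Write $\boldsymbol\varepsilon_i=(\varepsilon_{iy})_y$. Symmetrisation and Jensen's inequality give

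$$\mathbb EV_a\le\frac{4a}{n}\,\mathbb E\Big\|(\Sigma^{+})^{1/2}\sum_i\Phi(x_i)^\top\boldsymbol\varepsilon_i\Big\|\le4a\sqrt{k/n}.$$

Let $V$ be a supremum of sample means of centred functions bounded by $b$ with variance at most $\sigma^2$. Bousquet's (2002) inequality implies that, with probability at least $1-e^{-t}$,

$$V\le2\mathbb EV+\sigma\sqrt{2t/n}+4bt/(3n).$$

Use $b=2B$, $\sigma=\sqrt2a$ and $t=\log(n/\delta)$. This gives $V_a\le9\zeta a+3B\zeta^2$.

Take a union bound over $a=2^{-j}\sqrt2/\nu$ for $j=0,\dots,n-1$. For each $r\le\sqrt2/\nu$, one of these radii satisfies $r\le a\le2r+\sqrt2\zeta/\nu$. So with probability at least $1-\delta$, for all $\theta\in\Theta$,

$$Z(\theta)-Z(\theta^*)\le18\zeta r+16\zeta^2/\nu.\tag{11}$$

**Step 3: absorption.** Let $\Delta=l_S^\gamma(\theta)-l_S(\theta)$. By (8), $\Delta\ge\nu\gamma^2/11$. We claim that the right side of (11) is at most $\Delta/2$.

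If $r<76\zeta/\nu$, that side is at most $1384\zeta^2/\nu\le\nu\gamma^2/22\le\Delta/2$.

If $r\ge76\zeta/\nu$, it is at most $19\zeta r\le\nu r^2/4$. With (9), this gives $l_S(\theta)-l_S(\theta^*)\ge\nu r^2/4$. The point $\theta+(\gamma/r)(\theta-\theta^*)$ lies in $\mathcal E_\theta$ because $F\preceq\Sigma$. By convexity of $l_S$,

$$\Delta\ge\frac\gamma r\big(l_S(\theta)-l_S(\theta^*)\big)\ge\frac{\nu\gamma r}4\ge38\zeta r .$$

This proves the claim. The last term of (10) is also at most $\Delta/2$. Therefore

$$\mathbb E_\epsilon l_D(\theta+\epsilon)\le l_S(\theta)+Z(\theta^*)+\Delta=l_S^\gamma(\theta)+Z(\theta^*).\qquad∎$$

## Appendix D. Proofs of Theorems 5.1 and 5.2

All constants in this appendix are absolute. Increasing $A$ makes $\alpha$ as small as we need.

**The data.** The input is $(j,a)$, with $j$ uniform on $\{1,\dots,k\}$ and $a$ a fair sign. The label $y$ is another fair sign, and all three are independent. Let $n_j,T_j,U_j,W_j$ be the sums of $1,y,a,ay$ over the samples with index $j$. Define a sign vector $u^\circ$ with zero sum by

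$$u^\circ_{2m-1}=-u^\circ_{2m}=\mathrm{sign}(T_{2m-1}-T_{2m}),\qquad \mathrm{sign}(0)=1 .$$

For some $c_0\in(0,1)$, with probability at least $0.9$,

$$\frac n{2k}\le n_j\le\frac{2n}k\ \ \forall j,\qquad \|T\|,\ \|U\|,\ \|W\|,\ \big\|(n_j-\tfrac nk)_j\big\|=O(\sqrt n),\qquad \frac{T^\top u^\circ}n\ge c_0\alpha.\tag{12}$$

The first claim is Chernoff's bound. The second is Markov's inequality, since each squared norm has mean at most $n$.

For the third, condition on indices satisfying the first claim. Each $T_{2m-1}-T_{2m}$ is then a sum of at least $n/k$ fair signs, so its atoms have mass at most $\alpha$. Its modulus is below $4c_0\sqrt{n/k}$ with probability at most $8c_0+\alpha\le0.01$, for small $c_0$. By Markov's inequality, with probability $0.98$ at least $k/4$ pairs reach this level. Summing their moduli gives the claim. From now on assume (12).

**Theorem 5.1(i).** Use the model of Section 3.1, for which $l_D\equiv\frac12$ on $\mathbb R^k$. Choose $\cos\theta_j=u^\circ_j/2$. Then $\frac12-l_S(\theta)\ge c_0\alpha/4$. By Cauchy–Schwarz, $l_S^\gamma(\theta)-l_S(\theta)\le\|T\|\gamma\sqrt k/(2n)=O(\gamma\alpha)$. The claim follows for $\gamma\le c$. ∎

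**Facts about the logistic loss.** At logit $u$ the loss is $\log2+\psi(u)-yu/2$, where $\psi(u)=\log\cosh(u/2)$. The loss is $1$-Lipschitz in $u$. Also $\psi''\le\frac14$ everywhere, $\psi''\ge\frac16$ on $[-1,1]$, and $\psi''\ge\frac1{10}$ on $[-2,2]$.

When the logits are $u^\circ$, (12) gives

$$l_D-l_S=\frac{T^\top u^\circ}{2n}\ge\frac{c_0\alpha}2,\qquad \Big|\frac{\psi'(1)}n\sum_jn_ju_j^\circ-\frac1{2n}\sum_jT_j\Big|=O(\alpha).\tag{13}$$

The second estimate uses $\sum_ju_j^\circ=0$ and Cauchy–Schwarz. It bounds the derivative of $l_S$ under a common shift of all logits.

**Theorem 5.1(ii).** Take the logit $b+\cos\phi_j+a\sin\phi_j$, with parameters $(b,\phi)\in\Theta=\{0\}\times\{0,\pi\}^k$. On $\Theta$ we have $F=\psi''(1)\,\mathrm{diag}(1,I/k)$. Assumption 2.1 holds with $K=k\log2$, taking $P$ to be the uniform mixture of the $Q_\theta$. For small $\gamma$, the loss is below $4$ on every ellipsoid.

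Choose $\cos\phi_j=u_j^\circ$. A perturbation $(b,t)$ in the ellipsoid satisfies $b^2+\|t\|^2/k\le6\gamma^2$. It changes the logit by

$$h=b+u_j^\circ(\cos t_j-1)+u_j^\circ a\sin t_j .$$

The loss increases by at most $(\psi'(u_j^\circ)-y/2)h+h^2/8$. We average this over the sample.

- The term in $b$ is $O(\gamma\alpha)$, by (13).
- The cosine term and $h^2/8$ are $O(\gamma^2)$, since $n_j\le2n/k$.
- The sine term is at most $\|t\|(\|U\|+\|W\|)/n=O(\gamma\alpha)$.

So $l_S^\gamma-l_S=O(\gamma\alpha+\gamma^2)$ at this point.

Under the Gaussian perturbation, $\mathbb Eb^2$ and each $\mathbb Et_j^2$ are at most $6\gamma^2$, so $|\mathbb Eh|\le3\gamma^2$. By convexity in the logit, the unclipped test loss falls by at most $3\gamma^2$. Clipping at $4$ removes at most $\mathbb E(|b|-1)_+\le6\gamma^2$. Hence

$$\mathrm{Gap}_\rho\ge c_0\alpha/2-O(\gamma\alpha+\gamma^2),$$

which proves the claim for $\gamma\le c\sqrt\alpha$. ∎

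**Theorem 5.1(iii).** Let the logit at index $j$ be $u_j$, where

$$u=M(\theta-\theta^*),\qquad M=I+n\mathbf 1\mathbf 1^\top,\qquad \theta^*=6\cdot\mathbf 1,\qquad \Theta=\{\theta:\|u\|_\infty\le1\}.$$

This model is well specified. It fits Theorem 3.4(ii) with $B=\log(1+e)$, $\mathbf b=M^{-1}\mathbf 1$ and $l_D(\theta^*)=l_S(\theta^*)=\log2$.

Let $\theta^\circ$ have logits $u^\circ$. Within $\mathcal E_{\theta^\circ}$, the logit change $h$ satisfies $\|h\|^2\le6k\gamma^2$. So $l_S$ rises by at most $2\|h\|_1/k\le5\gamma$. By Jensen's inequality, the Gaussian perturbation does not decrease $l_D$. Thus $\mathrm{Gap}_\rho\ge c_0\alpha/2-5\gamma$. ∎

**Theorem 5.2.** Keep the last model.

*Fisher ellipsoids.* Take $\delta=0.1$ and the smallest radius allowed in Theorem 3.4(ii), which is at most $1$ for large $A$. With probability at least $0.8$, both (12) and $\mathrm{Gap}_0\le0$ hold. Within $\mathcal E_{\theta^*}$ we have $\|h\|^2\le4k\gamma^2$. Hence

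$$\mathrm{Cert}\le l_S^\gamma(\theta^*)\le\log2+\sup_h\Big(\frac{\|T\|\|h\|}{2n}+\frac{\|h\|^2}{4k}\Big)=\log2+O(\alpha\gamma+\gamma^2).$$

This is $\log2+O((k+\log n)/n)$.

*Axis-aligned families.* Since $\psi(u)\ge u^2/12$ on $[-1,1]$,

$$\inf_\Theta l_S\ge\log2-\sum_j\frac{3T_j^2}{4nn_j}\ge\log2-O(\alpha^2).\tag{14}$$

Put $\tau(\theta)=n\|r(\theta)\|$. A perturbation $v$ in the neighbourhood changes the logits by $v+n(\mathbf 1^\top v)\mathbf 1$. Here $\|v\|_\infty\le\tau/n$ and $|n\mathbf 1^\top v|\le\tau$. There are two cases.

Suppose $\tau(\theta^\circ)^2\le c_0\alpha$. By (13), at $\theta^\circ$,

$$l_S^{\mathcal N}-l_S\le\tau/n+O(\alpha\tau)+\tau^2/8\le c_0\alpha/4$$

for small $\alpha$. Therefore $\sup_\Theta(l_D-l_S^{\mathcal N})\ge c_0\alpha/4$.

Otherwise, $\tau(\theta)^2\ge c_0\alpha/4$ for every $\theta\in\Theta$. The admissible perturbation $v_i=r_i^2/\|r\|$ raises every logit by at least $\tau$. Average the training loss at $\theta+v$ and $\theta-v$. The linear terms cancel, and $\psi$ is convex with $\psi''\ge\frac1{10}$ on $[-2,2]$. So for every $\theta\in\Theta$,

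$$l_S^{\mathcal N}(\theta)\ge l_S(\theta)+\min\{\tau(\theta),1\}^2/20\ge l_S(\theta)+c_0\alpha/80 .$$

In both cases, (14) gives $\mathrm{Cert}(\mathcal N)\ge\log2+c_0\alpha/80-O(\alpha^2)\ge\log2+c\alpha$.

Finally, the three named methods are axis-aligned on $\Theta$. SAM has $r_i=\gamma$. ASAM has $r_i=\gamma|\theta_i|$, and $\theta_i\in[4,8]$ because $M^{-1}=I-\frac{n}{1+nk}\mathbf 1\mathbf 1^\top$. The diagonal Fisher ellipsoid has $r_i=\gamma F_{ii}^{-1/2}$, and $F_{ii}=\frac1k\sum_jM_{ji}^2\psi''(u_j)$ varies by a factor of at most $3/2$. ∎
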